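\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\del}{\partial}
\newcommand{\dF}{\hat{\partial}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\begin{center}
{\large\bf\sc Limits of the Subdifferential Test for Optimality\\ under Coordinatewise Regularity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

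\medbreak\noindent
\textbf{Abstract.}
The subdifferential test of Jules and Lassonde characterizes the minimum points of lower semicontinuous functions. We ask whether semicontinuity, away from the tested point, can be replaced by a pointwise modulus of continuity $\omega$ along the coordinate lines of $\R^n$. For the Fr\'echet and limiting subdifferentials, this is possible if and only if $n\le2$ or $\omega$ is Lipschitz. For the Clarke subdifferential we obtain the same answer in every dimension $n\ne3$. In particular, for each $0<\alpha<1$, some function on $\R^3$, pointwise $\alpha$-H\"older in each variable and continuous at the origin, has a strict global maximum at the origin although its limiting subgradients satisfy the Minty inequality for a minimum there. A pointwise modulus along all lines is sufficient in every finite dimension.

\medbreak\noindent
\textbf{Keywords:} subdifferential, optimality criterion, Minty inequality, separate continuity, modulus of continuity, counterexample.

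\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 49J52, 49K27, 26B05, 26B35.

\section{Introduction}

Tests of Minty type recognize a minimum point from derivatives taken at the other points. Botsko's test \cite{Bot} for differentiable functions is a model. Jules and Lassonde \cite[Theorem 3.3]{JL} gave it the following form.
{\it Let $f$ be lower semicontinuous on a Banach space, let $U$ be open and convex, $\xb\in U$, and let $\del$ be a subdifferential satisfying their Separation Principle. Then $\xb$ minimizes $f$ on $U$ as soon as
\begin{equation}\label{test}
f(\xb)\le f(y)\quad\mbox{for all } y\in U \mbox{ with } \sup\la\del f(y),\xb-y\ra>0 .
\end{equation}}
In particular, the \emph{Minty inequality} $\la y^*,y-\xb\ra\ge0$, for all $y\in U$ and $y^*\in\del f(y)$, is sufficient. The corresponding test with Dini derivatives needs semicontinuity only along rays \cite{CGR}. For subdifferentials, joint semicontinuity enters through Ekeland's principle. It is also assumed in Lassonde's sharpening \cite{Las}, which identifies the Minty inequality with increase along rays.

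This note determines how much regularity along coordinate lines of $\R^n$ can take the place of that assumption. Suppose that $f$ is lower semicontinuous at the tested point and that, at every point $x$,
\[
f(x+te_i)-f(x)=O(\omega(|t|)),\qquad i=1,\dots,n,
\]
with constants depending on $x$. We first show that the test remains valid, with Fr\'echet subgradients only, when $n\le2$, when $\omega$ is Lipschitz, or when the estimate holds in all directions (Theorem \ref{valid}). We then show that this cannot be improved. For \emph{every} non-Lipschitz modulus, the test fails for Fr\'echet and limiting subgradients when $n\ge3$ (Theorem \ref{frechet}), and for Clarke subgradients when $n\ge4$ (Theorem \ref{clarke}). We leave one case undecided: the Clarke subdifferential with $n=3$ and $\omega$ non-Lipschitz.

The closest earlier work without joint continuity concerns Baire's equation $f_x+f_y=0$, solved among separately differentiable functions by Maslyuchenko and Mykhaylyuk \cite{MM}. Our category argument descends from Baire's, and in the plane it uses the crossing of two coordinate lines as in \cite[Theorem 3.1]{MM}. For all directions it uses open cones, as in \cite{BM}. The examples borrow from the van der Waerden function, whose subdifferential is empty off a countable set \cite{GS}, the idea of summing steep distance functions.

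\section{Subdifferentials and Regularity along Lines}

Functions are real-valued on open subsets of Euclidean $\R^n$, and $f_*$ is the lower semicontinuous hull of a locally bounded $f$. A \emph{box} is a product of open intervals. \emph{Rays} start at the origin.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ with $\omega(0)=0$ and $\omega(1)=1$. It is \emph{Lipschitz} if $\omega(t)=O(t)$; otherwise $\omega(t)/t\to\infty$ as $t\searrow0$. A function $f$ is \emph{separately $\omega$-calm} if $f(x+td)-f(x)=O(\omega(|t|))$ as $t\to0$, for each point $x$ and each $d\in\{e_1,\dots,e_n\}$. It is \emph{linearly $\omega$-calm} if this holds for each $d\in\R^n$.

We use the usual definitions for arbitrary functions \cite{RW}. The Fr\'echet subdifferential $\dF f(x)$ consists of the $x^*$ with $f(y)\ge f(x)+\la x^*,y-x\ra+o(\|y-x\|)$. The limiting subdifferential $\del_Lf(x)$ consists of the limits of $x_k^*\in\dF f(x_k)$ with $(x_k,f(x_k))\to(x,f(x))$. The Clarke subdifferential $\del_Cf(x)$ consists of the $x^*$ for which $(x^*,-1)$ is a Clarke normal at $(x,f(x))$ to the closure of the epigraph. Thus $\dF f\subset\del_Lf\subset\del_Cf$. If $\dF f(x)\neq\emptyset$, then $f(x)=f_*(x)$ and $\dF f(x)\subset\dF f_*(x)$.

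The \emph{slope} of $f$ at $x$ relative to a set $A$ is
\[
\limsup_{A\ni y\to x}\frac{f(x)-f(y)}{\|x-y\|}.
\]
We omit $A$ when it is the whole domain, and say \emph{inward slope} when $A=[0,x[$. Any such slope is a lower bound for the norms of Fr\'echet subgradients. The Clarke normal cone is the closed convex hull of the limits of Fr\'echet normals, which gives two facts.
\begin{itemize}
\item[(C1)] If the slope of $f_*$ at $y$ tends to $+\infty$ as $(y,f_*(y))\to(x,f(x))$, the value $y=x$ being allowed, then all these limits are horizontal, so $\del_Cf(x)=\emptyset$.
\item[(C2)] If $f$ is nondecreasing along rays near $x$, then each Fr\'echet normal $(y^*,-\tau)$ based at a nearby $(y,r)$ has $\la y^*,y\ra\ge0$. Hence $\la x^*,x\ra\ge0$ on $\del_Cf(x)$.
\end{itemize}

The first lemma is the classical quasi-continuity of separately continuous functions \cite{Kem}.

\begin{lemma}\label{quasi}
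If $h$ is separately continuous and $h(x)>c$, then every neighbourhood of $x$ contains a box on which $h>c$.
\end{lemma}
\proof
We use induction on $n$, the case $n=1$ being clear. Let $h(x)>c'>c$. There is a box $P\subset\R^{n-1}$, as close to $(x_1,\dots,x_{n-1})$ as we wish, on which $h(\cdot,x_n)>c'$. By Baire's theorem, there are $\delta>0$ and a dense subset of a box $P'\subset P$ whose points $p$ satisfy $h(p,t)>c'$ for $|t-x_n|<\delta$. For such $t$, the induction hypothesis applied to $-h(\cdot,t)$ gives $h(\cdot,t)\ge c'$ on $P'$.
\cqfd

The second is the local form of the test for continuous functions.

\begin{lemma}\label{local}
Let $m$ be continuous on an open set $T$, with $m(\ld y)<m(y)$ for some $\ld>1$ and $[y,\ld y]\subset T$. Then $\la x^*,x\ra<0$ for some $x\in T$ and $x^*\in\dF m(x)$.
\end{lemma}
\proof
Replace $m$ by $+\infty$ outside a compact neighbourhood of the segment. By \cite[Lemma 3.1]{JL}, the lower Dini derivative of $m$ at some point $x_0$ of the segment, in the direction $-x_0$, is positive. For small $\eps>0$, \cite[Theorem 2.1]{JL} then gives $x^*\in\del_Lm(x)$ with $\|x-x_0\|\le\eps$ and $\la x^*,x-x_0\ra\le\eps<\la x^*,-x_0\ra$. Hence $\la x^*,x\ra<0$, and the same holds for a nearby Fr\'echet subgradient.
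\cqfd

\section{Validity of the Test}

Consider the following three assumptions on a separately $\omega$-calm function $f$:
\begin{center}
(i) $\omega$ is Lipschitz;\qquad (ii) $n\le2$;\qquad (iii) $f$ is linearly $\omega$-calm.
\end{center}

\begin{proposition}\label{fall}
Let $f$ be bounded and separately $\omega$-calm on an open set $\Omega\subset\R^n\setminus\{0\}$, and assume {\rm(i)}, {\rm(ii)} or {\rm(iii)}. Suppose that $f(\ld y)<f(y)$ for some $\ld>1$ and $[y,\ld y]\subset\Omega$. Then there are $x\in\Omega$ and $x^*\in\dF f(x)$ with $\la x^*,x\ra<0$ and $\inf f<f(x)<\sup f$.
\end{proposition}
\proof
A \emph{fall} is a triple $(y,\ld,r)$ with $\ld>1$, $[y,\ld y]\subset\Omega$ and $f(y)>r>f(\ld y)$. Let $B$ be the set of $(z,r)\in\Omega\times\R$ such that $(z,1,r)$ is a limit of falls. It is relatively closed, hence a Baire space. It is nonempty: bisect the given segment repeatedly, using a level $r$ which is not a value of $f$ at a dyadic point. A \emph{portion} is a nonempty set $B\cap(V\times I)$, with $V\subset\Omega$ an open ball and $I$ an open interval.

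Let $A_k$ be the set of $z$ with $|f(z+te_i)-f(z)|\le k\omega(|t|)$ whenever $|t|\le1/k$ and $z+te_i\in\Omega$. Then $B$ is covered by the sets
\begin{align*}
B_k^0&:=\{(z,r)\in B: z\in A_k,\ f(z)=r\},\\
B_k^\pm&:=\{(z,r)\in B: z\in A_k,\ \pm(f(z)-r)>1/k\}.
\end{align*}

\textit{Step 1: the sets $B_k^\pm$ are nowhere dense in $B$.}
Suppose that $B_k^+$ is dense in a portion. We may assume $\diam V\le1/k$ and $k\omega(\diam V)+|I|<1/k$. Take a fall $(y_0,s,r)$ with $y_0,sy_0\in V$ and $r\in I$. Lemma \ref{quasi}, applied to $\min\{f(y)-r,r-f(sy)\}$, gives a box $D$ with $D\cup sD\subset V$, $f>r$ on $D$, and $f<r$ on $sD$. Let $H$ be the closure of $\{f>r\}$. Approximating $(z,r)$ by points of $B_k^+$, we get
\begin{equation}\label{cross}
(z,r)\in B,\quad z,\,z+te_i\in V\quad\Longrightarrow\quad z+te_i\in H.
\end{equation}
For $y\in D$, let $h(y):=\max\{\ld\in[1,s]:\ld y\in H\}<s$ and $z:=h(y)y$. For $\nu>1$ close to $1$ we have $f\le r$ near $\nu z$, while $f>r$ at points arbitrarily near $z$. This gives falls at levels slightly above $r$, so $(z,r)\in B$. If $y'\in D$ differs from $y$ in one coordinate, (\ref{cross}) yields $h(y)y'\in H$, that is, $h(y')\ge h(y)$. Hence $h$ is constant on $D$. But $h(\ld y)\ge h(y)/\ld$ for $\ld<1$ close to $1$, a contradiction. For $B_k^-$, use the closure of $\{f<r\}$ and a minimum in place of the maximum.

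\ps
\textit{Step 2: choice of a portion.}
By Step 1, some $B_k^0$ is dense in a portion $\Gamma=B\cap(V\times I)$ with $\diam V\le1/k$. Passing to the limit gives
\begin{equation}\label{upper}
f_*(z+te_i)\le r+k\omega(|t|)\qquad\mbox{if }(z,r)\in\Gamma,\ z+te_i\in V.
\end{equation}
In cases (ii) and (iii) we can also arrange that
\begin{equation}\label{touch}
f(z)\le r\qquad\mbox{for all }(z,r)\in\Gamma.
\end{equation}

In case (ii), let $(z_j,r_j)\in B_k^0$ tend to $(z,r)$. Let $w_j$ be $z$ with its first coordinate replaced by that of $z_j$. Then $f(w_j)\to f(z)$ and $|f(w_j)-r_j|\le k\omega(\|z_j-z\|)$, so $f(z)=r$.

In case (iii), apply Baire's theorem in $B\times\R^n$ instead. We obtain $k$, $\Gamma$ and an open ball $W$ such that, for a dense set of $(z,r,d)\in\Gamma\times W$, we have $(z,r)\in B_k^0$ and $f(z+td)\le r+k\omega(t)$ whenever $0<t\le1/k$ and $z+td\in\Omega$. For any $(z,r)\in\Gamma$ and small $t>0$, it follows that $f_*\le r+k\omega(t)$ on the open set $z+tW$. By Lemma \ref{quasi}, $f$ has the same bound there. Letting $t\to0$ along one direction gives (\ref{touch}).

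\ps
\textit{Step 3: the running minimum is continuous.}
A \emph{tube} consists of a box $D$, a number $s>1$ and levels $a<b$ in $I$, with $D\cup sD\subset V$, $f>b$ on $D$, and $f<a$ on $sD$. By Lemma \ref{quasi}, if $y,sy\in V$ and $f(y)>b>a>f(sy)$, there is such a box arbitrarily near $y$. In particular, tubes exist. On the open set $T:=\bigcup_{1\le\ld\le s}\ld D$, define
\[
m(\ld y):=\max\Big\{a,\min\big\{b,\min_{[y,\ld y]}f_*\big\}\Big\},\qquad y\in D,\ 1\le\ld\le s .
\]
This is unambiguous because $f_*\ge b$ on $D$. The function $m$ is nonincreasing along rays, equal to $b$ on $D$ and to $a$ on $sD$.

Let $r:=m(\ld y)<b$, and let $z=\ld_0y$ be the first point of $[y,\ld y]$ where $f_*\le r$. Then $f_*(z/\nu)>r\ge f_*(z)$ for $\nu>1$ close to $1$. This again gives falls at levels slightly above $r$, so
\begin{equation}\label{first}
(z,r)\in\Gamma .
\end{equation}
If $y'\in D$ differs from $y$ in one coordinate, (\ref{upper}) bounds $f_*(\ld_0y')$, and therefore
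\[
m(\ld y')\le m(\ld y)+k\omega(\ld\|y-y'\|).
\]
This is trivial when $m(\ld y)=b$. So $m$ has modulus $nk\omega$ on each box $\ld D$.

\ps
\textit{Step 4: conclusion in cases {\rm(ii)} and {\rm(iii)}.}
Lemma \ref{local}, on the set $\{a<m<b\}$, gives $x$ and $x^*\in\dF m(x)$ with $\la x^*,x\ra<0$. Then $m(\ld x)>m(x)$ for $\ld<1$ close to $1$. Thus $x$ is the first point of its ray in $T$ where $f_*\le m(x)$. By (\ref{first}) and (\ref{touch}), $f(x)\le m(x)$. Near $x$ we have $m>a$, hence $m\le f$. So $f(x)=m(x)\in{]a,b[}$ and $x^*\in\dF f(x)$.

\ps
\textit{Step 5: conclusion in case {\rm(i)}.}
We may take $\omega(t)=t$. For every tube, the running minimum is then locally $nk$-Lipschitz. Consequently, if $c<c'$ are in $I$, $\ld>1$ and $y,\ld y\in V$, then
\begin{equation}\label{persist}
f(y)>c',\quad f(\ld y)<c\quad\Longrightarrow\quad c'-c\le nk(\ld-1)\|y\|.
\end{equation}
Fix a tube. By the theorems of Rademacher and Fubini, $m$ is differentiable with $\la\nabla m(x),x\ra<0$ at some $x\in\ld D$, $1<\ld<s$. Necessarily $a<m(x)<b$. As in Step 4, it suffices to prove $f(x)\le m(x)$.

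Suppose instead that $m(x)<c<c'<\min\{b,f(x)\}$. Choose $\nu>1$ with $\nu\ld\le s$, $m(\nu x)<m(x)$ and $nk(\nu-1)\|x\|<c'-c$. Lemma \ref{quasi} gives boxes $W_j\subset\ld D$ shrinking to $x$ on which $f>c'$. Let $x_j\in W_j$. For large $j$, (\ref{persist}) gives $f\ge c$ on the open set $\bigcup_{1\le\tau\le\nu}\tau W_j$. Hence $f_*\ge c>m(x_j)$ on $[x_j,\nu x_j]$, and $m(\nu x_j)=m(x_j)$. In the limit $m(\nu x)=m(x)$, a contradiction.
\cqfd

\begin{theorem}\label{valid}
Let $U\subset\R^n$ be open and convex, and let $f:U\to\R$ be separately $\omega$-calm and lower semicontinuous at $\xb\in U$. Assume {\rm(i)}, {\rm(ii)} or {\rm(iii)}, and let $\del f\supset\dF f$. Then $\xb$ minimizes $f$ on $U$ if and only if {\rm(\ref{test})} holds.
\end{theorem}
\proof
Necessity is clear. For the converse, let $\xb=0$ and suppose $f(y)<a<b<f(0)$. Then $f(\eps y)>b$ for small $\eps>0$. Apply Proposition \ref{fall} to $\tilde f:=\max\{a,\min\{b,f\}\}$ on $U\setminus\{0\}$. We get $x^*\in\dF\tilde f(x)$ with $\la x^*,x\ra<0$ and $a<\tilde f(x)<b$. As $\tilde f$ is lower semicontinuous at $x$, we have $f\ge\tilde f$ near $x$, with equality at $x$. So $x^*\in\dF f(x)$ and $f(x)<f(0)$, contrary to (\ref{test}).
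\cqfd

\noindent{\em Remark.} Semicontinuity at $\xb$ cannot simply be dropped. Consider $-x_1^2x_2^2/(x_1^4+x_2^4)$, extended by $0$ at $\xb=0$.

\section{Failure of the Test}

Both examples start from a continuous function $g$ which increases along rays off a closed set $E$. The subgradients of $g$ that violate the Minty inequality are confined to points near which $E$ is a sharp crest. We remove them by adding discontinuities which are Lipschitz along coordinate lines.

Let $L$ be an affine subspace. A point $x\in E\cap L$, $x\neq0$, is a \emph{crest point of $E$ along $L$} if one can choose $\pi z\in L$, for $z\in E\setminus L$ near $x$, so that
\[
\frac{z-\pi z}{\|z-\pi z\|}\to-\frac{x}{\|x\|}\qquad\mbox{as } z\to x .
\]
We call $L$ \emph{admissible} if it misses all the subspaces $\R e_i+\R e_j$.

\begin{lemma}\label{mask}
For admissible $L$, there are a function $\beta:\R^n\to[0,1]$ and an open set $C$ with the following properties.
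\begin{itemize}
\item[\rm(a)] $\beta$ is nondecreasing along rays and locally Lipschitz on each coordinate line.
\item[\rm(b)] $\beta=1$ on $L+\R e_i$ and $\beta=0$ on $C+\R e_i$, for every $i$.
\item[\rm(c)] Each crest point of a set $E$ along $L$ has a neighbourhood $V$ with $V\cap E\subset C\cup L$.
\end{itemize}
\end{lemma}
\proof
Let $P_i$ be the orthogonal projection with kernel $(L-L)+\R e_i$, and write $P_iL=\{a_i\}$. By admissibility, $a_i\ne0$ and each nonzero $P_ie_j$ is not collinear with $a_i$. Choose $\alpha>0$ such that all these vectors $\pm P_ie_j$ make an angle larger than $2\alpha$ with $-a_i$, and $2\alpha<\pi$. Let $\gamma_i(y)$ be the angle between $P_iy-a_i$ and $-a_i$, with $\gamma_i(y):=\pi$ if $P_iy=a_i$. Take a nondecreasing Lipschitz function $\psi$, equal to $0$ on $[0,\alpha]$ and to $1$ on $[2\alpha,\pi]$. Set
\[
\beta:=\prod_i\psi\circ\gamma_i,\qquad C:=\{y:\gamma_i(y)<\alpha\mbox{ for all }i\}.
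\]
The triangle with vertices $0$, $a_i$, $\ld P_iy$ shows that $\gamma_i(\ld y)$ is nondecreasing in $\ld>0$. The factor $\psi\circ\gamma_i$ is locally Lipschitz off $\{P_iy=a_i\}$, and equals $1$ on each coordinate line meeting that set. Also $\gamma_i$ is invariant in the direction $e_i$. This proves (a) and (b). Finally, $P_iz-a_i=P_i(z-\pi z)$, so $\gamma_i(z)\to0$ as $z\in E\setminus L$ tends to a crest point.
\cqfd

\begin{lemma}\label{sum}
Let $E$ be relatively closed in an open set $U$. Let $L_j$, $j\ge1$, be admissible, with $\beta_j,C_j$ as above and $E\setminus\bigcup L_j$ dense in $E$. Let $V_j\subset\R^n\setminus\{0\}$ be open, with $V_j\cap E\subset C_j\cup L_j$ and $\dist(\cdot,E)<1/j$ on $V_j$. Put
\[
\rho_j:=\dist(\cdot,\R^n\setminus V_j),\qquad \mu:=\sum_j2^{-j-1}\rho_j\beta_j .
\]
Then $\mu$ is separately calm on $U$ for the modulus $t$, and $0\le\mu(y)\le\|y\|/2$. Moreover $\mu>0$ on each $L_j\cap V_j$, $\mu=0$ on $E\setminus\bigcup L_j$, and $\mu_*=0$ on $E$. Both $\mu$ and $\mu_*$ satisfy
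\begin{equation}\label{radial}
\mu(\ld y)\le\mu(y)+(1-\ld)\|y\|/2\qquad(0<\ld<1).
\end{equation}
\end{lemma}
\proof
On $U\setminus E$ the sum is locally finite, so Lemma \ref{mask}(a) gives calmness. Let $z\in E$. For each $j$, either $\rho_j(z)=0$, or $\beta_j$ is constant on the coordinate lines through $z$. Hence $|\mu(z+te_i)-\mu(z)|\le|t|/2$. The other assertions follow from Lemma \ref{mask}(a),(b), the density assumption, and the fact that $\rho_j$ is $1$-Lipschitz with $\rho_j(0)=0$.
\cqfd

From now on $\omega$ is a non-Lipschitz modulus. Put $\omega_j(t):=t\,(\omega(t)/t)^{1/j}$. These are moduli, and $t=o(\omega_4)$, $\omega_4=o(\omega_3)$ at $0$. Since $\omega(t)/t$ is nonincreasing, $\omega_3\circ\omega_3\circ\omega_3\le\omega$ on $[0,1]$.

A function which is $C$-Lipschitz, or has modulus $C\omega_4$, has modulus $\eps\omega_3$ once its oscillation is small enough in terms of $C$ and $\eps$. In the series below, the constant of the $k$th term depends only on $k$, and its size is controlled by a parameter $\delta_k\le6^{-k}$. We always choose $\delta_k$ so small that these series converge uniformly and have modulus $\omega_3$.

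\begin{theorem}\label{frechet}
Let $n\ge3$ and let $\omega$ be a non-Lipschitz modulus. There is a separately $\omega$-calm function $f:\R^n\to\R$, continuous at $0$, such that $f(0)=0$ and
\[
f(y)\le-\|y\|/2,\qquad \la y^*,y\ra\ge\|y\|/2\qquad\mbox{for all } y\in\R^n,\ y^*\in\del_Lf(y).
\]
\end{theorem}
\proof
\textit{Step 1: a singular function.}
Take $\delta_k/\delta_{k+1}$ to be even integers. Let $F_k$ be the set of $r\in\R$ such that the fractional part of $r/\delta_j$ is at least $1/2$ for all $j\le k$, with $F_0=\R$. Put $c_k(r):=2^k\int_0^r{\bf1}_{F_k}$. Then $0\le c_{k-1}-c_k\le2^k\delta_k$, and this difference vanishes on $\delta_k\Z$. The limit $c$ is nondecreasing, and $c(r)-r$ is periodic with modulus $\omega_3$. Let $F$ be the closed set of points where $c$ is not locally constant.

If $r\notin F_k$ for some $k$, then $c$ is constant on a right neighbourhood of $r$. Otherwise, let $r_k>r$ be the right end of the component of $F_k$ containing $r$. Since $c\le c_k$ with equality at $r_k$, we have
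\begin{equation}\label{sing}
r_k\in F,\qquad r_k\to r,\qquad c(r_k)-c(r)\ge2^k(r_k-r).
\end{equation}
Translating the graph of $c$ to a minimum point of $c(r)-r$, we may assume $c(0)=0$ and $c(r)\ge r$. This alternative is unaffected.

\ps
\textit{Step 2: the continuous part.}
Let $Q_k$ be increasing finite $\delta_k$-dense subsets of the unit sphere, whose points have no zero coordinate, and let $Q:=\bigcup Q_k$. For $x\ne0$ write $\hat x:=x/\|x\|$ and $d_k(x):=\dist(\hat x,Q_k)$. Set
\[
S:=\sum d_k,\quad T:=\sum3^kd_k,\quad p(x):=\|x\|(1+S(x)),\quad g:=p\,(1+T)-3c(p),
\]
with $g(0):=0$. As $0\le S\le T\le1$, we have $g(x)\le-\|x\|$. Also $g$ is continuous and $g(y)-g(x)=O(\omega(\|y-x\|))$ at each $x$. Let $E:=\{0\}\cup\{p\in F\}$. For $y\notin E$ and $\ld<1$ close to $1$,
\begin{equation}\label{incr}
g(\ld y)\le g(y)-(1-\ld)\|y\|.
\end{equation}

Call $x\in E\setminus\{0\}$ a \emph{tip} if $\hat x\in Q$ and $c$ is constant on a right neighbourhood of $p(x)$. There are countably many tips, and the other points are dense in $E$.

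\emph{At any other $z\in E\setminus\{0\}$, the slope of $g$ relative to $E$ is infinite.} If $\hat z\in Q$, this follows from (\ref{sing}) by moving along the ray. If $\hat z\notin Q$, take $z_k$ with $p(z_k)=p(z)$ and $\hat z_k$ nearest to $\hat z$ in $Q_k$. Put $R_k:=\sum_{j\ge k}d_j(z)>0$. The terms of index $j\geq k$ vanish at $z_k$, and each earlier $d_j$ changes by at most $R_k$. Thus
\[
\|z_k-z\|\le p(z)(k+1)R_k\to0,\qquad g(z)-g(z_k)\ge p(z)\,3^kR_k/2 .
\]

\emph{Each tip $x$ is a crest point of $E$ along $\{x\}$.} For each fixed large $j$ we have $d_j(z)=\|\hat z-\hat x\|$ near $x$, and all late terms vanish at $x$. So, for any $A>0$, $S(z)-S(x)\ge A\|\hat z-\hat x\|$ near $x$. If also $z\in E$, then $p(z)\le p(x)$, whence
\[
A\|z\|\,\|\hat z-\hat x\|\le2(\|x\|-\|z\|).
\]
The claim follows from $z-x=(\|z\|-\|x\|)\hat x+\|z\|(\hat z-\hat x)$.

\ps
\textit{Step 3: conclusion.}
Enumerate the tips as $x_j$. Since $n\ge3$, the sets $L_j:=\{x_j\}$ are admissible. Apply Lemma \ref{sum} with small balls $V_j$ around $x_j$, and let $f:=g+\mu$. Then $f$ is separately $\omega$-calm, continuous at $0$, and $f(y)\le-\|y\|/2$. We have $f_*=g$ on $E$. At tips $f>f_*$, and at the other points of $E\setminus\{0\}$ the slope of $f_*$ is infinite. So $\dF f$ is empty on $E\setminus\{0\}$. Off $E$, (\ref{radial}) and (\ref{incr}) give $\la y^*,y\ra\ge\|y\|/2$ for $y^*\in\dF f(y)$. This inequality is trivial at $0$ and passes to $\del_Lf$.
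\cqfd

For the Clarke subdifferential, infinite slope at a point is not enough: to use (C1), the slope must tend to infinity nearby. We achieve this by replacing the tips with segments.

\begin{theorem}\label{clarke}
Let $n\ge4$ and let $\omega$ be a non-Lipschitz modulus. There are an open convex neighbourhood $U$ of $0$ in $\R^n$ and a separately $\omega$-calm function $f:U\to\R$, constant near $0$, such that $\inf_Uf<f(0)$ and
\[
\la y^*,y\ra\ge0\qquad\mbox{for all } y\in U,\ y^*\in\del_Cf(y).
\]
\end{theorem}
\proof
Adding idle variables, we may assume $n=4$. Steps 1--3 take place in a model where rays are replaced by parallel lines.

\ps
\textit{Step 1: the model.}
Use coordinates $(u,\sigma,p,q)$. To each integer $k\ge1$ attach the \emph{ordinate} $v_k=\sigma$, $p$ or $q$, according as $k\equiv1$, $2$ or $0 \pmod 3$. The hyperplanes $v_k=ku+j\delta_k$, $j\in\Z$, are the \emph{$k$-walls}. If $v_k\in\{p,q\}$, put
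\[
d_k:=\min\{\dist(v_k-ju,\delta_j\Z): j\le k,\ v_j=v_k\}.
\]

For $v_k=\sigma$ we define $d_k$ and an open set $O_k$ inductively, starting from $O_{-2}:=\R^4$. They depend only on $(u,\sigma)$. Removing the $k$-walls from $O_{k-3}$ leaves disjoint \emph{$k$-cells}
\[
\{h^-(u)<\sigma<h^+(u)\},
\]
where $h^\pm$ are continuous and piecewise affine, with slopes in $[0,k]$. In a cell write $h:=(h^+-h^-)/2$ and $\sigma=h^-+sh$, $0<s<2$. Set $d_k:=h\phi(s)$ in the cells and $d_k:=0$ elsewhere, where
\[
\phi(s):=(s+\omega_4(s))/2\ \mbox{ on }[0,1],\qquad\phi(s):=2-s\ \mbox{ on }[1,2].
\]
Let $O_k$ be the union of the upper halves $\{s>1\}$ of the $k$-cells. These have the same form as the cells, so the induction continues. On an upper half, $d_k=h^+(u)-\sigma$. Concavity of $\omega_4$ and the bound $|\phi-s\phi'|\le2$ show that $d_k$ has modulus $\omega_4$, up to a factor depending only on $k$. For every $k$, $0\le d_k\le\delta_k$.

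Define $M_k:=1+\sum_{j<k}K_j$ and $K_k:=(k+3)^4M_k$, and put
\[
G:=-u+\sum_kK_kd_k,\qquad S:=\sum_{v_k\ne\sigma}d_k,\qquad t:=\sigma-S,\qquad E:=\bigcap_k\overline{O_k}.
\]
The function $S$ does not depend on $\sigma$. \emph{Distances are measured in the coordinates $(t,u,p,q)$}, and ``inward'' means decreasing $t$ alone.

At a point $x$, let $k_p$ and $k_q$ be the least indices of a $p$-wall and of a $q$-wall through $x$. Let $k_\sigma$ be the least $k$ with $x\notin O_k$. These may be infinite. Put $\Lambda(x):=\max\{k_\sigma,k_p,k_q\}\ge3$. Each set $\{\Lambda\le k\}$ is closed. If $k_\sigma=k<\infty$, then $\sigma=h^-+sh$ for a $k$-cell with $h(u)>0$ and $0\le s\le1$. This defines $s$ at $x$, and $s=0$ means that $x$ is on a $k$-wall.

The top of a cell is also the top of a cell of each later generation. Hence tops of cells, points with $s=0$, and points with $k_\sigma=\infty$ belong to $E$. Points with $0<s<1$ do not. Nor does a point with $s=1$, unless it is on a $(k_\sigma+3)$-wall: otherwise the midline is locally the bottom of a single next cell, of positive height. As slopes differ, these midline points of $E$ have only countably many projections $(u,\sigma)$.

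\ps
\textit{Step 2: slopes.}
If $k_\sigma=k<\infty$ and $s>0$, the inward slope of $G$ is at least
\begin{equation}\label{inward}
K_k\phi'_-(s)-M_k\ \ge\ K_k/2-M_k\ \ge\ k+2 .
\end{equation}
This covers all points off $E$. We claim that
\begin{equation}\label{slope}
\mbox{the slope of $G$ at any point $x$ is at least }\Lambda(x)/100 .
\end{equation}
We also claim this for the slope relative to $E$, if $x\in E$ and either $\Lambda(x)=\infty$ or $s=0$.

Suppose $k_p=\infty$; the case $k_q=\infty$ is the same. For $v_k=p$, move $p$ by $d_k(x)$ to a $p$-wall of index at most $k$, keeping $u,\sigma,q$ fixed. Let $R$ be the sum of the $d_j(x)$ with $j\ge k$ and $v_j=p$. Then $G$ drops by at least $(K_k-M_k)R$, and the displacement is at most $(k+1)R$. Let $k\to\infty$.

Suppose $k_\sigma=\infty$. Raise $\sigma$ to the top of the $k$-cell containing $x$. No term increases, and $G$ drops by at least $K_k$ times the displacement. Let $k\to\infty$.

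Suppose $\Lambda(x)=k<\infty$. If $s>0$ and $k_\sigma\ge k-2$, use (\ref{inward}). Otherwise change $u$ by a small amount $\pm\Delta$, keeping $s$ constant and keeping $p,q$ on their walls of indices $k_p,k_q$. The terms $d_j$ with $j>k-3$ remain zero. Each other $d_j$, and each ordinate, changes by at most $k\Delta$. The displacement is thus at most $(1+3k+k^2)\Delta\le3k^2\Delta$. If $k=3$, increasing $u$ lowers $G$ by $\Delta$. If $k>3$, we are moving in a $k$-wall and $d_{k-3}(x)>0$. The boundaries defining $d_{k-3}$ have slopes at most $k-3$, so one choice of sign lowers $d_{k-3}$ by at least $3\Delta$. Then $G$ drops by at least $(3K_{k-3}-kM_{k-3})\Delta\ge3k^3\Delta$.

This proves (\ref{slope}). In the cases specified after (\ref{slope}), the points reached belong to $E$.

\ps
\textit{Step 3: crest points.}
A point with $\Lambda<\infty$ and $s=0$ lies on the intersection $\ell$ of its three walls of indices $k_\sigma,k_p,k_q$. There are countably many such $\ell$. Each is parametrized by $u$, and is a polygonal line in the coordinates $(t,u,p,q)$, since $S$ is piecewise affine on it.

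Let $Z$ be the set of points of $E\cap\{\Lambda<\infty\}$ which have $s=1$, or lie on two walls with the same ordinate, or are corners of their $\ell$. This set is countable. Let $N$ be the rest of $E\cap\{\Lambda<\infty\}$.

Fix $x\in N$. For $z$ near $x$, let $\pi z\in\ell$ have the same $u$ as $z$, and put
\[
D:=|p(z)-p(\pi z)|+|q(z)-q(\pi z)|.
\]
For each fixed $j\ge k_p$ with $v_j=p$, we have $d_j(z)=|p(z)-p(\pi z)|$ near $x$. All these terms vanish at $\pi z$, and the same holds for $q$. So, for any $A>0$, $S(z)-S(\pi z)\ge AD$ near $x$. If $z\in E$, then $\sigma(z)\le\sigma(\pi z)$, because a lower half-cell lies just above the wall. Hence $t(z)-t(\pi z)\le-AD$. Thus the direction of $z-\pi z$ tends to the inward direction as $z\in E\setminus\ell$ tends to $x$.

Since $x$ is on no other $\sigma$-wall, induction shows that each $O_k$ contains all points below the wall and sufficiently near $x$. Hence, as $y\notin E$ tends to $x$, we have $k_\sigma(y)\to\infty$ below the wall and $s(y)\to0$ above it. By (\ref{inward}), the inward slope at $y$ tends to infinity.

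To handle $Z$, choose decreasing open sets $W_k\supset G(Z)$ of measure at most $\delta_k$, and put
\[
\theta(r):=r+\sum_k\big|W_k\cap{]}{-\infty},r]\big| .
\]
Composition with $\theta$ does not decrease any positive slope of $G$, and multiplies it by at least $k$ where $G\in W_k$. The function $\theta\circ G$ has local modulus $O(\omega)$ in the coordinates $(t,u,p,q)$.

\ps
\textit{Step 4: passage to rays.}
On $\{x_1>0\}$, the projective map
\[
\Pi(x):=(-1/x_1,\,x_2/x_1,\,x_3/x_1,\,x_4/x_1)=(t,u,p,q)
\]
sends rays into lines in the $t$ direction and preserves collinearity. On the line $u=p=q=0$ we have $t=\sigma$. There $G$ vanishes at $t=-2\delta_1$ and $t=-\delta_1$, and increases on the lower half of this interval, which misses $E$. Choose $t_1<t_2$ inside this lower half, and a constant $c$ strictly between the values of $\theta\circ G$ at $t_1$ and $t_2$. Thus $c>\theta(0)$. Put $\xi_i:=-1/t_i$ and $U:={]}{-1},2/\delta_1[\times{]}{-\eps},\eps[^3$, and define
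\[
g:=\begin{cases}c&\mbox{if }x_1\le\xi_1,\\
\max\{c,\theta\circ G\circ\Pi\}&\mbox{if }\xi_1\le x_1\le\xi_2,\\
\theta\circ G\circ\Pi&\mbox{if }x_1\ge\xi_2.\end{cases}
\]
For small $\eps$, the definitions match and the middle part misses $\Pi^{-1}(E)$. Carry $E,N,Z,\Lambda$ over to $U':=U\cap\{x_1>\xi_2\}$ by $\Pi$, keeping their names. Then $E$ is relatively closed in $U$. The function $g$ is locally nondecreasing along rays off $E$, and $g<g(0)$ at $(1/\delta_1,0,0,0)\in E$. On $U'$, the map $\Pi$ changes slopes only by bounded factors.

Enumerate the edges of the polygonal lines $\ell$ which carry points of $N$. Let $N_j$ be the part of $N$ carried by the $j$th edge, and $L_j$ the straight line containing the preimage of that edge. By Step 3, the points of $N_j$ are crest points of $E$ along $L_j$. Since $u$ varies along each edge, $0\notin L_j$. For almost every linear automorphism of $\R^4$, the images of the planes spanned by the $L_j$ meet the coordinate planes only at $0$. After such a change of variables, all $L_j$ are admissible. Multiplying $g$ by a constant, we may assume that its inward slope is at least $1$ on $U'\setminus E$.

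For $x\in N_j$, choose $0<r_x<1/j$ such that the ball $B(x,2r_x)\subset U'$ has three properties. It meets $L_j$ only within the $j$th edge; it meets $E$ only in $C_j\cup L_j$; and off $E$ the inward slope of $g$ in it is at least $j$. Let $V_j:=\bigcup_{x\in N_j}B(x,r_x)$. Varying $p,q$ with $u,\sigma$ fixed shows that $E\setminus\bigcup L_j$ is dense in $E$. So Lemma \ref{sum} applies. Put $f:=g+\mu$.

The function $f$ is separately $\omega$-calm and constant near $0$. As $f_*=g$ on $E$, we have $\inf_Uf<f(0)$. By (\ref{radial}), $f$ is locally nondecreasing along rays off $E$. There the required inequality follows from (C2).

\ps
\textit{Step 5: $\del_Cf$ is empty on $E$.}
Let $z\in E$ and $(y_i,f_*(y_i))\to(z,f(z))$. By (C1), it suffices to show that the slopes of $f_*$ at $y_i$ are unbounded. We may pass to subsequences. Note that $f_*$ and $g$ have the same slopes relative to $E$. By (\ref{radial}), the inward slope of $f_*$ is at least that of $g$ minus $1/2$.

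\emph{Case $z\in N\cup Z$.} If the $y_i$ are off $E$, their inward slopes tend to infinity. This follows from Step 3 for $z\in N$, and from (\ref{inward}) and the choice of $\theta$ for $z\in Z$. If the $y_i$ are in $E$, then $f(z)=g(z)$, so $z\in Z$, since $\mu>0$ on $N$. By Step 2, before composition with $\theta$, either the inward slope or the slope relative to $E$ at $y_i$ is at least a fixed positive constant. Composition with $\theta$ makes it tend to infinity.

\emph{Case $\Lambda(z)=\infty$.} Here $\Lambda(y_i)\to\infty$. If $y_i\in E$, Step 2 gives a large slope relative to $E$, unless $\Lambda(y_i)<\infty$ and $s=1$. In that event $y_i\in Z$, and the inward slope is infinite. If $y_i\in V_{j_i}\setminus E$ with $j_i\to\infty$, the inward slopes tend to infinity by the choice of $V_j$.

It remains to treat the case where, for some $J$, no $y_i$ belongs to $\bigcup_{j>J}V_j$. Each $\rho_j\beta_j$ vanishes near $z$. Indeed, $z$ is at positive distance from the $j$th edge, on which $\Lambda$ is bounded. So if $z\in\overline{V_j}$, then $z\in B(x,2r_x)$ for some $x\in N_j$, and hence $z\in C_j$. It follows that $\mu(y)\le\|y-y_i\|/2$ for $y$ near $z$. For large $i$, the slope of $f_*$ at $y_i$ is therefore at least that of $g$ minus $1/2$. It tends to infinity by (\ref{slope}).
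\cqfd

Together, the three theorems give the announced threshold.

\begin{cor}
Fix $n$ and a modulus $\omega$. Let $\del$ satisfy $\dF\subset\del\subset\del_L$, or let $n\ne3$ and $\dF\subset\del\subset\del_C$. Then the following are equivalent:\ps
{\rm(a)} for every open convex $U\subset\R^n$ and every separately $\omega$-calm $f:U\to\R$ which is lower semicontinuous at $\xb\in U$, condition {\rm(\ref{test})} implies that $\xb$ minimizes $f$ on $U$;\ps
{\rm(b)} $n\le2$ or $\omega$ is Lipschitz.
\end{cor}

\noindent{\em Remarks.}
1. In Theorem \ref{frechet}, the pair $(0,0)$ is monotonically related to $\del_Lf$. It does not belong to $\del_Lf$, because $\dF f(0)=\emptyset$ and all other Fr\'echet subgradients have norm at least $1/2$. So the monotone absorbing property of \cite[Theorem 3.4]{JL} fails as well.
\ps
2. The dimensions in the examples come from admissibility. A point can miss all coordinate planes only when $n\ge3$, and a line only when $n\ge4$. This is why the proof of Theorem \ref{clarke} does not reach $n=3$.

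\end{document}
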